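# A Direct Proof of the Regret Bound for the Dual-Guided Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor that feeds an optimization solver is usually trained on a smooth surrogate loss, so one needs to know that a small surrogate loss leads to good decisions. Rodriguez-Diaz, Bansak and Paulson (2025) give such a guarantee for their Dual-Guided Loss (DGL). Their proof passes through a linear programming relaxation, strong duality, the KKT conditions and an integrality assumption. We give a short proof that needs none of these. It (a) identifies the solver's decision by perturbing the multipliers in two ways; (b) bounds the effect of the softmax in one line; and (c) subtracts two copies of the resulting estimate. The bound obtained is two-sided and holds under a weaker margin condition. Small examples show that its constant is sharp and that the conventions implicit in the original statement are necessary.

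## 1 Introduction

In a predict-then-optimize pipeline, a model estimates the rewards of a decision problem and a solver acts on the estimates (Elmachtoub and Grigas, 2022). The cost of a poor estimate is its *decision regret*, the true reward lost by acting on it. For discrete problems, regret is piecewise constant in the predictions, so decision-focused learning replaces it with a surrogate that has useful gradients (Mandi et al., 2024).

Rodriguez-Diaz, Bansak and Paulson (2025), henceforth RBP, propose a surrogate for problems in which one item is chosen from each of several groups. Their loss charges each item for the resources it uses, at dual-optimal prices, and applies a softmax within each group. Their main result, Theorem 1 of that paper, bounds regret by a multiple of the excess loss plus a term that is exponentially small in the inverse temperature.

The main task in proving this is to show that the solver picks the item with the best price-adjusted score in each group. RBP show that both choices equal the solution of a linear program (LP). We compare them directly. If no group has a tie, a small change of prices leaves the best items unchanged. Raising one price then shows that these items are feasible, and discounting all prices shows that they are optimal. The contributions are:

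- **A self-contained proof.** The argument in Appendix A has three short steps and invokes no outside result.
- **Fewer assumptions.** Integrality of the polytope is not needed. The margin is needed only at the multiplier used in the loss.
- **Exact scope.** The estimate is two-sided, so it determines the benchmarks for which the regret bound is true.

## 2 Related Work

**Decision-Focused Learning.** The closest work is RBP. The loss, the theorem and the plan of comparing soft with hard decisions at both the predicted and the true rewards are theirs. We know of no other proof of their theorem. Later work considers different surrogates. Eilles-Chan Way et al. (2026) build losses from Lagrangian decomposition, and Wan and Liu (2026) prove excess regret bounds for a solver-free loss.

**Dual Variables in Discrete Optimization.** The idea behind our first step is classical. Everett (1963) observed that a maximizer of the Lagrangian over an arbitrary set is optimal among solutions that use no more resources. Geoffrion (1974) develops Lagrangian relaxation for integer programs. It is also well known that a *unique* maximizer at an optimal multiplier solves the primal problem; see Sontag, Globerson and Jaakkola (2011) for a version in graphical models. We claim no novelty for this principle. We prove the case we need and show that it replaces the whole LP part of RBP's argument.

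**Softmax Approximation.** Bounding a softmax weight by its ratio to the largest weight is standard. So is writing the smoothing error as a weighted sum of differences, as in Chen, Austern and Syrgkanis (2023). Exponential rates are also known for entropy-penalized LPs (Cominetti and San Martín, 1994; Weed, 2018), but we do not use them.

## 3 Problem Description

### 3.1 Learning Task

A random instance has features and a reward vector $y\in\mathbb R^N$. A model with parameter $\theta$ maps the features to a prediction $\hat y(\theta)\in\mathbb R^N$. Given any reward vector $c$, the solver returns an optimal decision $x^{\mathrm{IP}}(c)$. The regret is

$$\mathrm{Regret}(\theta)=\mathbb E\bigl[y^\top x^{\mathrm{IP}}(y)-y^\top x^{\mathrm{IP}}(\hat y(\theta))\bigr].$$

All choices of solutions and multipliers are taken to be measurable.

### 3.2 Downstream Problems Considered

Let $\mathcal G$ be a partition of $\{1,\dots,N\}$ into groups. Let $\mathcal X$ be the finite set of binary vectors with exactly one $1$ in each group. For $A\in\mathbb R^{M\times N}$ and $b\in\mathbb R^M$, the decision $x^{\mathrm{IP}}(c)$ solves

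$$\max\ \{\,c^\top x:\ x\in\mathcal X,\ Ax\le b\,\},\tag{1}$$

which is assumed feasible.

## 4 Method

### 4.1 Dual-Guided Loss

Fix a reward vector $c$. For multipliers $\lambda\in\mathbb R^M_+$, define the scores, the Lagrangian and the dual function by

$$h=c-A^\top\lambda,\qquad L(x,\lambda)=c^\top x+\lambda^\top(b-Ax)=h^\top x+\lambda^\top b,$$

$$D(\lambda)=\max_{x\in\mathcal X}L(x,\lambda)=\lambda^\top b+\sum_{g\in\mathcal G}\max_{i\in g}h_i .$$

We call $\lambda$ *dual-optimal* for $c$ if it minimizes $D$ over $\mathbb R^M_+$. This is the notion RBP use. Their dual program minimizes $\lambda^\top b+\sum_g\mu_g$ subject to $\lambda\ge0$ and $\mu_g\ge h_i$ for $i\in g$, and the best $\mu_g$ is $\max_{i\in g}h_i$.

At temperature $\tau>0$, the soft decision $p\in\mathbb R^N$ is

$$p_i=\frac{e^{h_i/\tau}}{\sum_{l\in g}e^{h_l/\tau}}\qquad(i\in g).$$

For a random vector $c$ with a chosen dual-optimal $\lambda$, the expected DGL is

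$$\mathcal L_\tau(c)=-\frac1{|\mathcal G|}\,\mathbb E[y^\top p].$$

We write $\mathcal L_\tau(\theta)$ for $\mathcal L_\tau(\hat y(\theta))$.

### 4.2 Regret Guarantees

Say that $(c,\lambda)$ has *margin* $\gamma>0$ if, in each group, one score exceeds all the others by at least $\gamma$. RBP make three assumptions.

- **A1.** The LP relaxation of Problem (1) has an integral feasible region.
- **A2.** For $c=y$, and for $c=\hat y(\theta)$ at the parameters under consideration, almost surely *every* dual-optimal $\lambda$ gives margin $\gamma$.
- **A3.** $\|y\|_\infty\le C$ almost surely.

We drop A1 and weaken A2.

- **A2′.** For the same vectors $c$, almost surely the *chosen* dual-optimal $\lambda$ gives margin $\gamma$.

RBP measure excess loss from $\mathcal L_\tau^*=\inf_\theta\mathcal L_\tau(\theta)$, which they call the Bayes risk. Their proof substitutes $y$ for $\hat y$ in this infimum, and so uses the convention

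$$\mathcal L_\tau^*\le\mathcal L_\tau(y).\tag{B}$$

This holds when the infimum includes the perfect predictor. We keep the convention and mark where it is used. The proof of the following theorem is in Appendix A.

**Theorem 1.** *Assume A2′ and A3, and let $\varepsilon_\tau=2C(N-|\mathcal G|)\,e^{-\gamma/\tau}$. For every $\tau>0$ and every $\theta$ covered by A2′,*

$$\Bigl|\,\mathrm{Regret}(\theta)-|\mathcal G|\bigl[\mathcal L_\tau(\theta)-\mathcal L_\tau(y)\bigr]\Bigr|\le2\varepsilon_\tau.\tag{2}$$

*With (B), it follows that*

$$\mathrm{Regret}(\theta)\le|\mathcal G|\bigl[\mathcal L_\tau(\theta)-\mathcal L_\tau^*\bigr]+2\varepsilon_\tau,\tag{3}$$

*and that $\mathrm{Regret}(\theta_k)\to0$ along any sequence of such parameters with $\tau_k\downarrow0$ and $\mathcal L_{\tau_k}(\theta_k)-\mathcal L^*_{\tau_k}\to0$.*

Inequality (3) and the convergence statement are RBP's theorem. The remainder is uniform in $\theta$, and its constant is the one their proof produces.

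Three points explicit here are present in RBP's proof but not in their statement: (B) holds, $\theta$ has the margin, and the constant depends on the group sizes. Section 6 shows that the statement is false if any one of them is omitted.

Convention (B) costs no generality. By (2), a bound of the form (3) with remainder $O(e^{-\gamma/\tau})$ holds if and only if $\mathcal L_\tau^*\le\mathcal L_\tau(y)+O(e^{-\gamma/\tau})$. So, at parameters with the margin, (2) yields RBP's inequality whenever that inequality is true.

## 5 Comparison of the Proofs

| Task | RBP | Appendix A |
|---|---|---|
| Identify the solver's decision | Relax to an LP, obtain a primal–dual pair by strong duality, apply the KKT conditions, and return to Problem (1) by A1 (their Lemma 2) | Compare $D(\lambda)$ with $D(\lambda+te_m)$ and $D((1-t)\lambda)$ |
| Control the softmax | Bound the largest weight from below, derive an $\ell_1$ estimate (their Lemma 1), and convert it to rewards | Bound every other weight by $e^{-\gamma/\tau}$ |
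| Conclude | Split the regret into four terms | Subtract two copies of one estimate |

The main saving is in the first row. The LP duality theorem is the one non-elementary ingredient of the original argument, and it is neither cited nor reproved here. No fractional solution of Problem (1) is ever considered, so A1 has no role. In particular, while the margin holds, dropping A1 adds no integrality-gap term. The other two rows shorten RBP's calculations.

## 6 Examples

### 6.1 A Single Group

Take one group, deterministic rewards, $A=0$ and $b=1$. Then A1 holds and $\lambda=0$ is the only dual optimum. Write $q=e^{-\gamma/\tau}$. In the first three examples, $y=(C,-C)$ and $\gamma=2C$, so

$$\mathcal L_\tau(ty)=-C\tanh(tC/\tau),$$

and the prediction $ty$ has regret $2C$ for every $t<0$.

**The constant is sharp.** Let the available predictions be $y$ and $-y$. At $-y$ the excess loss is $2C(1-q)/(1+q)$, which falls short of the regret by $4Cq/(1+q)$. The ratio of this gap to $2\varepsilon_\tau=4Cq$ tends to $1$ as $\tau\downarrow0$.

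**Convention (B) is needed.** Let $-y$ be the only available prediction. Then A1–A3 hold and the excess loss is zero for every $\tau$, but the regret is $2C$.

**The margin is needed at $\theta$.** Allow all predictions $ty$ with $|t|\le1$, so that (B) holds. At $t=-\tau^2$, the excess loss tends to $C$ as $\tau\downarrow0$, while the regret stays at $2C$.

**The group sizes matter.** Let $C=\gamma=1$, and let the available predictions be $y=(-1,1,0,\dots,0)$ and $\hat y=(1,0,\dots,0)$. The regret of $\hat y$ is $2$, its loss is $(1-q)/(1+(N-1)q)$, and $\mathcal L_\tau^*\ge-1$. The remainder must therefore be at least $Nq/(1+(N-1)q)$. Letting $\tau\downarrow0$ shows that its constant is at least $N$, although $C=|\mathcal G|=1$.

### 6.2 Weighted Knapsack

Take two items with values $(6,1)$ and weights $(2,1)$, and a capacity of $2$. Each item forms a group with a "leave out" option of value and weight zero. Then

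$$D(\lambda)=2\lambda+\max(6-2\lambda,0)+\max(1-\lambda,0),$$

whose minimizers form the interval $[1,3]$. Assumption A1 fails because the relaxation has the vertex $(1/2,1)$. Assumption A2 fails because there is a tie at $\lambda=1$. However, $\lambda=2$ gives margin $1$, so this reward vector is admissible under A2′.

## 7 Discussion

The regret guarantee for DGL rests on the absence of ties at an optimal multiplier. This alone forces the top-scoring items to solve the integer program. The size of the margin only sets the rate at which the softmax approaches them.

The margin remains a real restriction. Appendix B shows that A2, read literally, holds only when deleting the constraints $Ax\le b$ leaves the solution unchanged. Assumption A2′ allows constraints that do change the solution, as in Section 6.2, but the multiplier must then be chosen to avoid ties. Like the original theorem, ours concerns multipliers that are optimal for the current prediction. We do not treat stale multipliers or the modified loss in RBP's appendix.

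## Appendix A: Proof of Theorem 1

Let $c$ be $y$ or $\hat y(\theta)$, with its chosen dual-optimal $\lambda$. Fix an instance on which the margin holds and $\|y\|_\infty\le C$. Let $z\in\mathcal X$ select the top-scoring item of each group, and let $s=b-Az$.

**Step 1. The solver returns $z$.** By the margin, $z$ is the only maximizer of $L(\cdot,\lambda)$ on the finite set $\mathcal X$. It therefore remains the maximizer for all $\lambda'\ge0$ close to $\lambda$. Since $\lambda$ minimizes $D$, every such $\lambda'$ satisfies

$$0\le D(\lambda')-D(\lambda)=(\lambda'-\lambda)^\top s .$$

Take $t>0$ small. The choice $\lambda'=\lambda+te_m$, with $e_m$ the $m$th unit vector, gives $s_m\ge0$ for each $m$, so $z$ is feasible. The choice $\lambda'=(1-t)\lambda$ gives $\lambda^\top s\le0$. Every other feasible $x$ then satisfies

$$c^\top x\le L(x,\lambda)<L(z,\lambda)=c^\top z+\lambda^\top s\le c^\top z .$$

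Hence $x^{\mathrm{IP}}(c)=z$.

**Step 2. The soft decision earns nearly the same reward.** Let $j$ be the top item of a group $g$. Every other $i\in g$ has $p_i=p_j\,e^{(h_i-h_j)/\tau}\le e^{-\gamma/\tau}$. The weights in $g$ sum to one, so

$$\Bigl|\,y_j-\sum_{i\in g}y_ip_i\Bigr|=\Bigl|\sum_{i\in g\setminus\{j\}}(y_j-y_i)\,p_i\Bigr|\le2C(|g|-1)\,e^{-\gamma/\tau}.$$

Summing over the groups, using Step 1 and taking expectations gives

$$\Bigl|\,\mathbb E\bigl[y^\top x^{\mathrm{IP}}(c)\bigr]+|\mathcal G|\,\mathcal L_\tau(c)\Bigr|\le\varepsilon_\tau.\tag{4}$$

**Step 3. Subtract.** The expression inside the absolute value in (2) is the one in (4) at $c=y$, minus the one in (4) at $c=\hat y(\theta)$. This proves (2), and (B) then gives (3). The convergence statement follows because regret is nonnegative and $\varepsilon_{\tau_k}\to0$. $\qquad\blacksquare$

## Appendix B: Scope of Assumption A2

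This section is not used in the proof of Theorem 1. It explains why the theorem is stated under A2′.

**Proposition 2.** *Suppose that $c$ has a dual-optimal multiplier, and that at every such multiplier each group has a unique top score. Then $\lambda=0$ is dual-optimal, and $x^{\mathrm{IP}}(c)$ selects the largest $c_i$ in each group.*

*Proof.* Since $D$ is continuous, the dual-optimal set is closed and has an element $\lambda$ of least Euclidean norm. Step 1 uses only uniqueness of the top scores, so it applies at $\lambda$. It gives $s\ge0$ and $\lambda^\top s\le0$, and hence $\lambda^\top s=0$. For small $t>0$,

$$D((1-t)\lambda)=D(\lambda)-t\lambda^\top s=D(\lambda).$$

Thus $(1-t)\lambda$ is also dual-optimal, and minimality of the norm forces $\lambda=0$. The scores at $\lambda=0$ are the $c_i$, so Step 1 gives the last claim. $\qquad\blacksquare$
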